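\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rinf}{\overline{\R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\B}{\ensuremath{\mathrm{B}_\phi}}
\newcommand{\A}{\ensuremath{\mathrm{a}_{\phi^*}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ran}{ran}

\title{On the characterizations of relative smoothness: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

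\begin{document}
\maketitle

\begin{abstract}
Themelis and Wang characterized the convex functions \(f\) that are smooth relative to a distance-generating function \(\phi\) in three ways: by a generalized conjugacy formula, by an extended Bregman cocoercivity inequality, and by anisotropic strong convexity of \(f^*\).
We give an elementary one-page proof of their theorem.
After one exchange of suprema, each condition becomes a statement about the ordinary affine minorants of \(\phi-f\), and no theory of \(\Phi\)-convexity is needed.
The proof also shows that plain Bregman cocoercivity implies relative smoothness without any assumption on the domains, as those authors conjectured.

\smallskip\noindent
\textbf{Keywords.} Bregman distance, relative smoothness, cocoercivity, anisotropic strong convexity.

\smallskip\noindent
\textbf{AMS subject classifications.} 26B25, 49J52, 49N15, 90C25.
\end{abstract}

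\tableofcontents

\section{Introduction}

A differentiable convex function \(f\) on \(\R^n\) has a 1-Lipschitz gradient exactly when \(\frac12\|\cdot\|^2-f\) is convex.
Two other classical descriptions of this property are 1-strong convexity of the conjugate \(f^*\) and the \emph{cocoercivity inequality}
\begin{equation}\label{eq:Ecoco}
	\D_f(\bar x,x)\geq\tfrac12\|\nabla f(\bar x)-\nabla f(x)\|^2
	\quad\forall x,\bar x\in\R^n,
\end{equation}
where
\begin{equation}\label{eq:D}
	\D_h(x,y)\coloneqq h(x)-h(y)-\ip{\nabla h(y)}{x-y}
\end{equation}
is the \emph{Bregman distance} of a function \(h\); see \cite{BC} and \cite[Thm.~2.1.5]{Nes}.
Asking instead that \(\phi-f\) be convex, for a more general convex function \(\phi\), gives the notion of \emph{relative smoothness} \cite{BBT,LFN}.

Both descriptions have counterparts in this setting.
Laude, Themelis and Patrinos \cite[Thm.~4.3]{LTP} identified the dual property as \emph{anisotropic strong convexity} when \(\phi\) has full domain, and Laude and Patrinos \cite[Prop.~5.11]{LP} lifted that restriction.
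Dragomir, Even and Hendrikx \cite[Lem.~3]{DEH} found a Bregman version of \eqref{eq:Ecoco} and proved that it is necessary for relative smoothness.
Themelis and Wang \cite[Thm.~4.10]{TW} joined these results into a four-way equivalence for functions defined only on \(\dom\phi\), using an \emph{extended} cocoercivity inequality that includes subgradients at boundary points.
They deduced that the inequality of \cite{DEH} is sufficient when \(\dom\partial f\subseteq\interior\dom\phi\), and conjectured that it always is \cite[Sec.~4.3]{TW}.

\subsection*{The equivalences revisited}
\addcontentsline{toc}{subsection}{The equivalences revisited}

The proof in \cite{TW} has three substantial steps.
The first evaluates a three-point identity at an auxiliary mirror point.
The second passes to \(f^*\) and takes limits at the relative boundary of its domain.
The third, following \cite{LP}, solves a joint maximization problem by means of \(\Phi\)-subgradients, \(\Phi\)-biconjugates and Fenchel \(\Phi\)-duality.

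All three can be avoided by working with \(g\coloneqq\phi-f\).
The \(\Phi\)-conjugate in the theorem is the Fenchel conjugate of \(g\), up to a reflection.
Moreover, cocoercivity, extended cocoercivity and anisotropic strong convexity are \emph{the same inequality}, imposed on three nested sets of slopes.
On the largest set it is the subgradient inequality for \(g\), and on the smallest it already forces \(g\) to be convex.

\subsection*{Contribution}
\addcontentsline{toc}{subsection}{Contribution}

We prove \cite[Thm.~4.10]{TW} in full from textbook properties of conjugates and subgradients.
The conjectured implication is one of the steps, and amounts to one use of the Fenchel--Young inequality.
To the best of our knowledge, this step and the reduction of the whole theorem to a single inequality are new.

Two ingredients are borrowed, and both are reproved in a few lines.
One is the formula of Pshenichnyi and Hiriart-Urruty for the conjugate of a difference \cite{HU}, which rests on the same exchange of suprema as Toland's duality \cite{Tol}; see \cite{CJT,LTP} for related formulas in generalized conjugacy.
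The other is the standard observation that two convex functions with a differentiable sum are differentiable, used in a similar context in \cite{PV}.
The algebraic link between extended cocoercivity and anisotropic strong convexity was noticed in \cite{TW}.

\subsection*{Paper organization}
\addcontentsline{toc}{subsection}{Paper organization}

Section~\ref{sec:prelim} collects the convex analysis we rely on.
Section~\ref{sec:main} gives the definitions, the theorem and its proof, followed by comments on which the proof does not depend.

\subsection*{Notation}
\addcontentsline{toc}{subsection}{Notation}

We write \(\Rinf\coloneqq\R\cup\{\pm\infty\}\), and \(\ip{\cdot}{\cdot}\) for the Euclidean inner product.
The symbols \(\interior\), \(\ri\), \(\dom\) and \(\ran\) stand for interior, relative interior, effective domain and range.
Differentiability at a point includes finiteness near that point.

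\section{Preliminaries on functions defined on \texorpdfstring{\(\dom\phi\)}{dom phi}}\label{sec:prelim}

\begin{center}
\fbox{\parbox{0.85\linewidth}{%
	Throughout, \(\phi:\R^n\to\Rinf\) is a \emph{distance-generating function} (dgf) with domain \(\X\).
	This means that \(\phi\) is proper, convex and lower semicontinuous (lsc), that \(\interior\X\neq\emptyset\), and that \(\phi\) is differentiable on \(\interior\X\).
}}
\end{center}

For an arbitrary function \(h:S\to\Rinf\) on a set \(S\subseteq\R^n\), let
\[
	h^*(\xi)\coloneqq\sup_{x\in S}\{\ip{\xi}{x}-h(x)\},
	\qquad\xi\in\R^n.
\]
If \(h(x)\) is finite, let
\[
	\partial h(x)\coloneqq\{\xi\in\R^n\mid h(z)\geq h(x)+\ip{\xi}{z-x}\ \ \forall z\in S\},
\]
and let \(\partial h(x)\coloneqq\emptyset\) otherwise.
These are the conjugate and the Fenchel subdifferential of the \emph{canonical extension} \(\tilde h\), which equals \(h\) on \(S\) and \(\infty\) elsewhere.\footnote{%
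	Thus our \(f^*\) is the \(\tilde f^*\) of \cite{TW}.
	The statement in \cite{TW} uses the limiting subdifferential, but only for proper convex functions, for which it agrees with the Fenchel one \cite[Prop.~8.12]{RW}.
}
The definitions give the Fenchel--Young inequality \(h^*(\xi)\geq\ip{\xi}{x}-h(x)\) and, whenever \(h(x)\) is finite,
\begin{equation}\label{eq:FY}
	\xi\in\partial h(x)
	\quad\Leftrightarrow\quad
	h^*(\xi)\leq\ip{\xi}{x}-h(x)
	\quad\Leftrightarrow\quad
	h^*(\xi)=\ip{\xi}{x}-h(x).
\end{equation}
In that case \(h(x)=\ip{\xi}{x}-h^*(\xi)\leq h^{**}(x)\leq h(x)\), so that
\begin{equation}\label{eq:touch}
	\partial h(x)\neq\emptyset
	\quad\Rightarrow\quad
	h^{**}(x)=h(x).
\end{equation}
None of this requires convexity.
For convex functions we also use the following.

\begin{fact}[{\cite[Thm.~12.2, 6.3, 23.4 and 25.1]{Roc}}]\label{fact}
	Let \(h:\R^n\to\Rinf\) be proper and convex.
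	\begin{enumerate}[label=\textup{(\roman*)}]
	\item \(h^{**}\) is the lsc hull of \(h\).
	\item \(\ri\dom h\) is dense in \(\dom h\), and \(\partial h(x)\neq\emptyset\) for every \(x\in\ri\dom h\).
	\item \(h\) is differentiable at \(x\in\dom h\) iff \(\partial h(x)\) is a singleton, and then \(\partial h(x)=\{\nabla h(x)\}\).
	\end{enumerate}
\end{fact}

Let \(f:\X\to\Rinf\) be proper, convex and lsc relative to \(\X\).
The lsc hull of \(\tilde f\) then agrees with \(f\) on \(\X\).
Hence Fact~\ref{fact}(i), together with \eqref{eq:FY} for \(f\) and \(f^*\), gives
\begin{equation}\label{eq:FM}
	f^{**}(x)=f(x)
	\quad\text{and}\quad
	\bigl[\,x\in\partial f^*(\xi)\Leftrightarrow\xi\in\partial f(x)\,\bigr]
	\qquad\forall x\in\X,\ \xi\in\R^n.
\end{equation}

Finally, suppose that \(\phi\) is \emph{Legendre} (essentially smooth and essentially strictly convex) and \emph{1-coercive} (\(\phi(x)/\|x\|\to\infty\) as \(\|x\|\to\infty\)).
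Then \(\phi^*\) is finite and differentiable on \(\R^n\), with \(\nabla\phi^*=(\nabla\phi)^{-1}\) \cite[Cor.~13.3.1 and Thm.~26.5]{Roc}.
By \eqref{eq:D} and \eqref{eq:FY},
\begin{equation}\label{eq:gap}
	\D_{\phi^*}\bigl(\zeta,\nabla\phi(\bar x)\bigr)
	=
	\phi(\bar x)+\phi^*(\zeta)-\ip{\zeta}{\bar x}
	\qquad\forall\bar x\in\interior\X,\ \zeta\in\R^n.
\end{equation}

\section{Characterizations of relative smoothness}\label{sec:main}

\subsection{Definitions}

We keep the terminology of \cite{TW}.

\begin{definition}[relative smoothness and related inequalities]\label{def}
	Let \(\phi\) be Legendre and 1-coercive, and let \(f:\X\to\Rinf\) be proper, lsc and convex.
	\begin{enumerate}[label=\textup{(\roman*)}]
	\item
		\(f\) is \emph{\B-smooth} if, on \(\interior\X\), \(f\) is differentiable and \(\phi-f\) is convex.
	\item
		\(f\) satisfies the \emph{extended \B-cocoercivity inequality} if it is differentiable on \(\interior\X\) and
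		\begin{equation}\label{eq:coco}
			f(\bar x)-f(x)-\ip{\xi}{\bar x-x}
			\geq
			\D_{\phi^*}\bigl(\nabla\phi(\bar x)-\nabla f(\bar x)+\xi,\,\nabla\phi(\bar x)\bigr)
		\end{equation}
		for all \(\bar x\in\interior\X\), \(x\in\X\) and \(\xi\in\partial f(x)\).
		The \emph{\B-cocoercivity inequality} is the same requirement with \(x\) restricted to \(\interior\X\), so that \(\xi=\nabla f(x)\).
	\item
		\(f^*\) satisfies the \emph{anisotropic (\A-) strong convexity inequality} if
		\begin{equation}\label{eq:aniso}
			f^*(\xi)
			\geq
			f^*(\bar\xi)+\phi^*\bigl(\xi-\bar\xi+\nabla\phi(\bar x)\bigr)-\phi^*\bigl(\nabla\phi(\bar x)\bigr)
		\end{equation}
		for all \(\xi,\bar\xi\in\R^n\) and \(\bar x\in\partial f^*(\bar\xi)\cap\interior\X\).
	\end{enumerate}
\end{definition}

The theorem also mentions the conjugate of \(f^*\) for the coupling \(\Phi(\xi,\eta)\coloneqq\phi^*(\xi-\eta)\).
We need only its definition:
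\begin{equation}\label{eq:Phi}
	f^{*\Phi}(\eta)\coloneqq\sup_{\xi\in\R^n}\{\phi^*(\xi-\eta)-f^*(\xi)\}.
\end{equation}

\subsection{The theorem and its proof}

\begin{lemma}[conjugate of a difference; cf.\ \cite{HU}]\label{lem}
	Let \(\phi\) and \(f\) be as in Definition~\ref{def}, and let \(g\coloneqq\phi-f:\X\to\R\cup\{-\infty\}\).
	Then
	\[
		g^*(\eta)=\sup_{\xi\in\R^n}\{\phi^*(\xi+\eta)-f^*(\xi)\}
		\qquad\forall\eta\in\R^n.
	\]
\end{lemma}
\begin{proof}
	Consider the supremum of \(\ip{\xi+\eta}{x}-\phi(x)-f^*(\xi)\) over \((x,\xi)\in\X\times\R^n\).
	Taking it first in \(x\) gives the right-hand side.
	Taking it first in \(\xi\) gives the left-hand side, since \(f^{**}=f\) on \(\X\).
\end{proof}

In \cite[Thm.~4.10]{TW}, assertions (a)--(d) below are stated to be equivalent and to imply (e), with the converse holding if \(\dom\partial f\subseteq\interior\X\).
The following version contains that statement and drops the last proviso.

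\begin{theorem}[\B-smoothness and cocoercivity]\label{thm}
	Let \(\phi\) be Legendre and 1-coercive, and let \(f:\X\to\Rinf\) be proper, lsc and convex, with \(\dom f\cap\interior\X\neq\emptyset\).
	The following are equivalent:
	\begin{enumerate}[label=\textup{(\alph*)}]
	\item \(f\) is \B-smooth;
	\item \(\dom f=\X\), and \(f(x)=\phi(x)-(f^{*\Phi})^*(-x)\) for all \(x\in\interior\X\);
	\item \(f\) satisfies the extended \B-cocoercivity inequality;
	\item \(f^*\) satisfies the \A-strong convexity inequality;
	\item \(f\) satisfies the \B-cocoercivity inequality.
	\end{enumerate}
\end{theorem}
\begin{proof}
	We first restate (b)--(e) in terms of \(g\coloneqq\phi-f\).
	Lemma~\ref{lem} says that \(f^{*\Phi}=g^*(-\,\cdot\,)\).
	Hence \((f^{*\Phi})^*(-\,\cdot\,)=g^{**}\), and (b) reads
	\begin{equation}\label{eq:b}
		\dom f=\X
		\quad\text{and}\quad
		g=g^{**}\text{ on }\interior\X.
	\end{equation}
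	Next, for \(\bar x\in\interior\X\), \(\bar\xi\in\partial f(\bar x)\) and \(\bar\eta\coloneqq\nabla\phi(\bar x)-\bar\xi\), consider the inequality
	\begin{equation}\label{eq:key}
		\phi^*(\xi+\bar\eta)-f^*(\xi)\leq\ip{\bar\eta}{\bar x}-g(\bar x).
		\tag{\(\star\)}
	\end{equation}
	By \eqref{eq:FY}, its right-hand side equals \(\phi^*(\nabla\phi(\bar x))-f^*(\bar\xi)\).
	So \eqref{eq:key} is a rearrangement of \eqref{eq:aniso}, and by \eqref{eq:FM} the two involve the same pairs \((\bar x,\bar\xi)\).
	By Lemma~\ref{lem}, the supremum over \(\xi\) of its left-hand side is \(g^*(\bar\eta)\).
	In view of \eqref{eq:FY}, assertion (d) therefore reads
	\begin{equation}\label{eq:d}
		\nabla\phi(\bar x)-\partial f(\bar x)\subseteq\partial g(\bar x)
		\qquad\forall\bar x\in\interior\X.
	\end{equation}
	Lastly, if \(f\) is differentiable on \(\interior\X\), then \(\bar\eta=\nabla g(\bar x)\), and \eqref{eq:FY} and \eqref{eq:gap} turn \eqref{eq:coco} into
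	\[
		f(\bar x)+f^*(\xi)-\ip{\xi}{\bar x}
		\geq
		\phi(\bar x)+\phi^*(\xi+\bar\eta)-\ip{\xi+\bar\eta}{\bar x},
	\]
	which is again \eqref{eq:key}.
	Thus, besides differentiability, (c) asks for \eqref{eq:key} when \(\xi\in\ran\partial f\), and (e) asks for it when \(\xi\in\nabla f(\interior\X)\).

	\begin{itemize}[leftmargin=*]
	\item ``(a) \(\Rightarrow\) (d)''
		Fix \(\bar x\in\interior\X\) and let \(\ell\coloneqq g(\bar x)+\ip{\nabla g(\bar x)}{\,\cdot-\bar x}\).
		Convexity of \(g\) on \(\interior\X\) gives \(f+\ell\leq\phi\) there.
		For \(x\in\X\) and \(t\in(0,1]\), the point \(x_t\coloneqq(1-t)x+t\bar x\) lies in \(\interior\X\), so
		\[
			(f+\ell)(x_t)\leq\phi(x_t)\leq(1-t)\phi(x)+t\phi(\bar x).
		\]
		Since \(f\) is lsc, letting \(t\searrow0\) yields \(\ell(x)\leq g(x)\).
		Hence \(\nabla g(\bar x)\in\partial g(\bar x)\), which is \eqref{eq:d}.

	\item ``(d) \(\Rightarrow\) (b)''
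		The open set \(\interior\X\) meets \(\dom f\), so by Fact~\ref{fact}(ii) it contains a point where \(f\) has a subgradient.
		By \eqref{eq:d}, \(g\) has one there too.
		Thus \(g>-\infty\) on \(\X\), that is, \(\dom f=\X\).
		Now Fact~\ref{fact}(ii) and \eqref{eq:d} give \(\partial g\neq\emptyset\) on all of \(\interior\X\), and \eqref{eq:touch} yields \eqref{eq:b}.

	\item ``(b) \(\Rightarrow\) (a)''
		By \eqref{eq:b}, both \(f\) and \(g\) are finite and convex on \(\interior\X\).
		Fix \(\bar x\in\interior\X\).
		By Fact~\ref{fact}(ii), \(\partial f(\bar x)\neq\emptyset\) and \(g|_{\interior\X}\) has a subgradient \(\eta\) at \(\bar x\).
		For every \(\bar\xi\in\partial f(\bar x)\), the sum \(\bar\xi+\eta\) is a subgradient of \(\phi|_{\interior\X}\) at \(\bar x\), so it equals \(\nabla\phi(\bar x)\).
		Hence \(\partial f(\bar x)\) is a singleton, and \(f\) is differentiable at \(\bar x\) by Fact~\ref{fact}(iii).

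	\item ``(a) \(\Rightarrow\) (c) \(\Rightarrow\) (e)''
		Under (a), \(f\) is differentiable on \(\interior\X\) and, since (d) holds, \eqref{eq:key} is valid for every \(\xi\).
		It remains to note that \(\R^n\supseteq\ran\partial f\supseteq\nabla f(\interior\X)\).

	\item ``(e) \(\Rightarrow\) (a)''
		Let \(x,\bar x\in\interior\X\), \(\xi=\nabla f(x)\) and \(\bar\eta=\nabla g(\bar x)\).
		We have \(\phi^*(\xi+\bar\eta)\geq\ip{\xi+\bar\eta}{x}-\phi(x)\) and \(f^*(\xi)=\ip{\xi}{x}-f(x)\).
		Subtracting and using \eqref{eq:key},
		\[
			\ip{\bar\eta}{x}-g(x)
			\leq
			\phi^*(\xi+\bar\eta)-f^*(\xi)
			\leq
			\ip{\bar\eta}{\bar x}-g(\bar x).
		\]
		That is, \(g(x)\geq g(\bar x)+\ip{\nabla g(\bar x)}{x-\bar x}\) for all \(x,\bar x\in\interior\X\), so \(g\) is convex on \(\interior\X\).
		\qedhere
	\end{itemize}
\end{proof}

\subsection{Comments on the argument}

\begin{remark}[role of Legendreness and 1-coercivity]
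	These two assumptions entered only through \eqref{eq:gap} and the finiteness of \(\phi^*\).
	Theorem~\ref{thm} and its proof remain valid for an arbitrary dgf if one takes \eqref{eq:gap} as the definition of the right-hand side of \eqref{eq:coco}, and lets \(\xi\) range over \(\dom f^*\) in \eqref{eq:Phi}, Lemma~\ref{lem} and \eqref{eq:key}.
	For all other \(\xi\), inequality \eqref{eq:aniso} is trivial.
\end{remark}

The proof passes from (c) to (d) by way of (e) and (a).
The direct passage in \cite{TW} applies \eqref{eq:coco} to pairs \((x,\xi)\) with \(x\in\partial f^*(\xi)\).
That step needs a further argument when such an \(x\) lies outside \(\X\), which can happen even if \(\X\) is open.

\begin{example}[slopes not seen by cocoercivity]
	Let \(\phi(x)=\frac12x^2-\ln x\) on \(\X=(0,\infty)\), which is Legendre and 1-coercive, and let \(f\equiv0\) on \(\X\).
	Then \(f^*\) is the indicator function of \((-\infty,0]\), while \(\ran\partial f=\{0\}\).
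	For \(\xi<0\), the only element of \(\partial f^*(\xi)\) is \(0\notin\X\).
	These slopes occur in \eqref{eq:aniso}, but they are not even limits of the slopes that occur in \eqref{eq:coco}.
	In the proof above they are covered by Lemma~\ref{lem} along with all the others.
\end{example}

\section{Conclusion}

The characterizations of relative smoothness in \cite[Thm.~4.10]{TW} all express that \(\phi-f\) has a supporting affine function at every point of \(\interior\dom\phi\).
The classical formula for the conjugate of a difference makes this visible and reduces the theorem to elementary convex analysis.
The same reduction shows that Bregman cocoercivity on the interior of the domain is by itself equivalent to relative smoothness, as in the Euclidean case.

\phantomsection
\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{BBT}
Heinz~H. Bauschke, J\'er\^ome Bolte, and Marc Teboulle.
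A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications.
\emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

\bibitem{BC}
Heinz~H. Bauschke and Patrick~L. Combettes.
The Baillon--Haddad theorem revisited.
\emph{Journal of Convex Analysis}, 17:781--787, 2010.

\bibitem{CJT}
Alexandre Cabot, Abderrahim Jourani, and Lionel Thibault.
Envelopes for sets and functions: regularization and generalized conjugacy.
\emph{Mathematika}, 63(2):383--432, 2017.

\bibitem{DEH}
Radu-Alexandru Dragomir, Mathieu Even, and Hadrien Hendrikx.
Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction.
In \emph{Proceedings of the 38th International Conference on Machine Learning}, PMLR 139, pages 2815--2825, 2021.

\bibitem{HU}
Jean-Baptiste Hiriart-Urruty.
A general formula on the conjugate of the difference of functions.
\emph{Canadian Mathematical Bulletin}, 29(4):482--485, 1986.

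\bibitem{LP}
Emanuel Laude and Panagiotis Patrinos.
Anisotropic proximal gradient.
\emph{Mathematical Programming}, 2025. arXiv:2210.15531.

\bibitem{LTP}
Emanuel Laude, Andreas Themelis, and Panagiotis Patrinos.
Dualities for non-Euclidean smoothness and strong convexity under the light of generalized conjugacy.
\emph{SIAM Journal on Optimization}, 33(4):2721--2749, 2023.

\bibitem{LFN}
Haihao Lu, Robert~M. Freund, and Yurii Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1):333--354, 2018.

\bibitem{Nes}
Yurii Nesterov.
\emph{Lectures on Convex Optimization}.
Springer, 2018.

\bibitem{PV}
Pedro P\'erez-Aros and Emilio Vilches.
An enhanced Baillon--Haddad theorem for convex functions on convex sets.
arXiv:1904.04885, 2019.

\bibitem{Roc}
R.~Tyrrell Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

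\bibitem{RW}
R.~Tyrrell Rockafellar and Roger~J.-B. Wets.
\emph{Variational Analysis}.
Springer, 1998.

\bibitem{TW}
Andreas Themelis and Ziyuan Wang.
On the natural domain of Bregman operators.
arXiv:2506.00465, 2025.

\bibitem{Tol}
John~F. Toland.
Duality in nonconvex optimization.
\emph{Journal of Mathematical Analysis and Applications}, 66(2):399--415, 1978.

\end{thebibliography}

\end{document}
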